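# The Private Continual Learner: An Agent That Pays to Remember

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private online learner publishes a hypothesis before each example, and the whole sequence of hypotheses must be differentially private. For a realizable class of $2^d$ hypotheses, the best known algorithms make about $d^{3/2}/\varepsilon$ mistakes, or $d^2/\varepsilon$ under pure privacy, while the known lower bounds are linear in $d$. We close both gaps up to logarithmic factors. The exponents $3/2$ and $2$ are optimal, even for improper learners facing an oblivious adversary. In particular, no general mistake bound for private online learning is nearly linear in the Littlestone dimension. One step of the proof resembles a principle behind the *Ideal Continual Learner* (ICL): a few solutions of past tasks cannot replace the set of all solutions. We also give a private version of ICL. When the solution set can shrink only $d$ times, as for linear systems over any field, it makes $\tilde O(d/\varepsilon)$ mistakes.

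## 1 Introduction

A model that is retrained on a stream of personal data is released many times, and an early example can influence every release. Private online learning asks how many mistakes a learner must make if its releases are jointly differentially private.

For a class of $2^d$ hypotheses, each requirement is cheap by itself. The halving algorithm learns online with $d$ mistakes (Littlestone, 1988). The exponential mechanism learns privately, to constant accuracy, from $O(d/\varepsilon)$ samples (Kasiviswanathan et al., 2011). For both requirements together, over $T$ rounds and at a fixed confidence level, Asi et al. (2023a) obtained the mistake bounds

$$
O\Big(\frac{d^{3/2}\sqrt{\log(1/\delta)}+d\log T}{\varepsilon}\Big)\ \text{ if }\delta>0,
\qquad
O\Big(\frac{d^{2}+d\log T}{\varepsilon}\Big)\ \text{ if }\delta=0. \tag{1}
$$

Their lower bound is $\Omega(d/\varepsilon)$. This leaves two questions.

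**(Q1)** *Is the superlinear dependence on $d$ necessary?* To our knowledge, all lower bounds in this setting are at most linear in $d$, including the recent one of Sanyal (2026). Meanwhile, private PAC learning has been shown to be nearly linear in the Littlestone dimension (Moran & Yan, 2026), so one might expect the same online.

**(Q2)** *Which structure in a class makes a nearly linear bound possible?*

**Our Contributions.** We approach (Q2) through the Ideal Continual Learner of Peng et al. (2023), which maintains the entire set of solutions to past tasks.

- We answer (Q1) affirmatively. Every learner for the class of $2^d$ experts makes $\tilde\Omega(d^{3/2}/\varepsilon)$ mistakes, and $\tilde\Omega(d^2/\varepsilon)$ if $\delta=0$. For proper learners we also recover the factor $\sqrt{\log(1/\delta)}$, and under pure privacy we match the leading term of (1) up to a constant.
- For (Q2), we show that it suffices for chains of solution sets to be short. The learner can then publish the solution set itself. For parities this improves the exponent in (1) from $3/2$ to $1$.

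| Section | Message | Result |
|---|---|---|
| §2.2 | Published solutions expire | Proposition 1 |
| §3.1 | The exponents $3/2$ and $2$ are optimal | Theorem 1 |
| §3.2 | Proper learners also pay for $\delta$ | Theorem 2 |
| §4 | Publishing the solution set gives a nearly linear bound | Theorem 3 |

*Table 1: Guide to the results. Related works and proofs are in the appendix.*

## 2 Private Continual Learning Basics

### 2.1 Problem Setup

Let $\mathcal W$ be a class of functions from $\mathcal X$ to $\{\pm1\}$. A stream $(x_1,y_1),\dots,(x_T,y_T)$ is fixed in advance. In round $t$ the learner publishes $f_t:\mathcal X\to\{\pm1\}$ and then receives $(x_t,y_t)$. It makes a mistake if $f_t(x_t)\ne y_t$. It is *proper* if $f_t\in\mathcal W$ always holds.

We regard example $t$ as a task, with solution set $\mathcal G_t=\{w\in\mathcal W:w(x_t)=y_t\}$.

**Assumption 1 (Shared Solution).** The stream is *realizable*, that is, $\bigcap_t\mathcal G_t\ne\varnothing$.

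The *mistake bound* $M$ of a learner is the supremum of its expected number of mistakes over realizable streams.

**Definition 1 (Privacy).** A learner is $(\varepsilon,\delta)$-private if, for any two streams that differ in one round and any event $E$, the corresponding output laws satisfy

$$
\Pr[(f_1,\dots,f_T)\in E]\le e^\varepsilon\,{\Pr}'[(f_1,\dots,f_T)\in E]+\delta .
$$

This is the model of Golowich & Livni (2021). Privacy is required on all streams, realizable or not. Throughout, $0<\varepsilon\le1$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

Our lower bounds use the *expert class* $\mathcal E_d$. Its domain is $\{\pm1\}^N$ with $N=2^d$, and expert $w\in\{0,1\}^d$ predicts the coordinate $x_w$. Its VC and Littlestone dimensions both equal $d$. Learning it properly is the problem of prediction from experts with binary losses.

### 2.2 ICL and Expiring Solutions

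Under Assumption 1, ICL maintains $\mathcal K_t=\mathcal G_1\cap\dots\cap\mathcal G_t$. Peng et al. (2023) observe that this set is *sufficient*, because it determines the common solutions of all past tasks. They also observe that it is *minimal*, because later tasks could single out any of its elements.

We need a quantitative fact that resembles minimality. Let $k=\lfloor d/2\rfloor$, draw $b\in\{0,1\}^k$ uniformly, and define nested sets of experts

$$
\mathcal S_j=\{w\in\{0,1\}^d:\ (w_1,\dots,w_j)=(b_1,\dots,b_j)\},\qquad j=0,\dots,k. \tag{2}
$$

**Proposition 1 (Solutions Expire).** *Let $u_1,\dots,u_k$ be random vectors in $\mathbb R^N$. Suppose that $u_j$ is supported on $\mathcal S_j$, that $\|u_j\|\le1$, and that $(u_j,b_1,\dots,b_j)$ is independent of $(b_{j+1},\dots,b_k)$. Then*

$$
\mathbb E\,\|u_1+\dots+u_k\|^2\le6k .
$$

A learner that knew $b$ could reuse one vector and reach $k^2$. A learner that does not know $b$ must keep producing nearly orthogonal vectors.

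## 3 Rehearsal = Leakage

Our hard streams have $k$ stages, and only the experts in $\mathcal S_j$ are useful during stage $j$. Each stage is too short to be learned privately from its own examples. By Proposition 1, earlier releases soon lose their value. The learner must therefore return to its old examples in every stage, and these repeated uses can be traced.

### 3.1 Arbitrary Learners

**Theorem 1.** *There are constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $e^{-\sqrt d}\le\varepsilon\le1$. Consider any $(\varepsilon,\delta)$-private learner for $\mathcal E_d$, proper or not.*

*(a) If $\delta\le\varepsilon^2/d^3$ and $T\ge d^{3/2}/\varepsilon$, then*
$$M\ge \frac{c\,d^{3/2}}{\varepsilon\log(d/\varepsilon)}.$$

*(b) If $\delta=0$ and $T\ge d^2/\varepsilon$, then*
$$M\ge \frac{c\,d^{2}}{\varepsilon\log(d/\varepsilon)}.$$

Here is the accounting behind (a), without logarithms. Each expert has a hidden random bias of variance about $1/d$. A hypothesis that predicts well must have total correlation about $d$ with the noise in past examples, so $k$ stages demand $kd$. By privacy and Proposition 1, one example supplies at most about $\varepsilon\sqrt k$. The learner therefore errs at a constant rate for $d\sqrt k/\varepsilon$ rounds.

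There are two obstacles to making this precise. An improper hypothesis is an arbitrary function of $2^d$ coordinates, so it has no evident direction with which to correlate. Also, one example has norm about $2^{d/2}$, so an event of probability $\delta$ could dominate the expectation. We obtain a direction by solving a Stein equation for the accuracy of the hypothesis. The remainder has a second moment that does not depend on the number of coordinates, which controls the rare events.

**Remark 1 (Online ≠ Batch).** Suppose $1/\varepsilon$, $1/\delta$ and $T$ are polynomial in $d$ and satisfy the conditions of (a). Then Theorem 1 and (1) show that the optimal worst-case mistake bound for classes of size $2^d$ is $\tilde\Theta(d^{3/2}/\varepsilon)$. Thus the nearly linear sample complexity of private PAC learning has no online analogue.

### 3.2 Proper Learners

The algorithms behind (1) are proper. For such learners we also obtain the dependence on $\delta$.

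**Theorem 2.** *There are constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $0\le\delta\le\varepsilon/d^{12}$ and $T\ge d^2/\varepsilon$. Put $L=\min\{d,\log(\varepsilon/\delta)\}$. Every proper $(\varepsilon,\delta)$-private learner for $\mathcal E_d$ satisfies*

$$
M\ge\frac{c\,d^{3/2}\sqrt L}{\varepsilon\log(2d/L)} .
$$

*In particular, $M=\Omega(d^2/\varepsilon)$ when $\delta=0$.*

If also $\delta\le\varepsilon^2$ and $\log T=O(\sqrt d)$, this matches the better of the two bounds in (1) within a factor $O(\log d)=O(\log\log N)$. Under pure privacy it matches within a constant.

## 4 The Private Ideal Continual Learner

Sufficiency suggests a way to avoid rehearsal. Once a solution set is public, the learner can consult it at no privacy cost.

### 4.1 Background and Problem Setup

We now allow the tasks $\mathcal G_t$ to come from any fixed family of subsets of $\mathcal W$. A proper learner errs in round $t$ if its hypothesis lies outside $\mathcal G_t$. Neighboring streams differ in one entire task.

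Call a set *closed* if it is a nonempty finite intersection of members of the family, with $\mathcal W$ as the empty intersection. The *rank* $r(\mathcal K)$ is the largest number of steps in a strictly decreasing chain of closed sets from $\mathcal W$ to $\mathcal K$. The *height* $H$ is the largest rank, which we assume finite. Every strict decrease of a closed set increases its rank by at least one. For labeled examples, $H$ is the combinatorial eluder dimension (Li et al., 2022).

### 4.2 Implementing Private ICL

Pad the stream with trivial tasks so that $T$ is a power of two. Set

$$
J=1+\log_2T,\qquad \eta=\frac{\varepsilon}{2J},\qquad q=\frac{5J}{\delta}.
$$

Given a closed set $\mathcal K$ and a block $I$ of rounds, the *candidates* are the distinct nonempty sets $\mathcal K\cap\bigcap_{i\in A}\mathcal G_i$ with $A\subseteq I$. The procedure $\mathrm{Refine}(\mathcal K,I)$ returns a candidate $\mathcal K'$ with probability proportional to

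$$
e^{\eta\,n_I(\mathcal K')}\,q^{-r(\mathcal K')},\qquad n_I(\mathcal K'):=|\{i\in I:\mathcal K'\subseteq\mathcal G_i\}|. \tag{3}
$$

**Definition 2 (Private ICL).** Start with $\mathcal K=\mathcal W$. Before each round, publish $\mathcal K$ and an element of $\mathcal K$ chosen by a fixed rule. After round $t$, go through the dyadic blocks $I$ that end at $t$, shortest first, and set $\mathcal K\gets\mathrm{Refine}(\mathcal K,I)$.

**Theorem 3.** *For $0<\delta<1$, private ICL is $(\varepsilon,\delta)$-private. On a realizable stream, its published sets are nested and contain every common solution. The expected number of rounds $t$ in which the published set is not contained in $\mathcal G_t$, and hence the mistake bound, is*

$$
O\Big(\frac{H\log^2(2T)\,\log(2T/\delta)}{\varepsilon}\Big).
$$

### 4.3 Examples

**Example 1 (Continual Linear Regression).** Let each task be a linear system in $d$ unknowns over any field, such as the normal equations of one user's dataset. Closed sets are affine subspaces, so $H\le d$. The mistake bound is $\tilde O(d/\varepsilon)$, regardless of the field and the number of equations per user.

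**Example 2 (Same Size ≠ Same Price).** Parities on $\mathbb F_2^d$ and the class $\mathcal E_d$ have the same cardinality, VC dimension and Littlestone dimension. In the regime of Remark 1, parities can be learned with $\tilde O(d/\varepsilon)$ mistakes, while $\mathcal E_d$ requires $\tilde\Omega(d^{3/2}/\varepsilon)$.

## 5 Conclusion

A nested construction leads to the optimal exponents for private online learning of finite classes. The sufficiency of ICL leads to a nearly linear bound for classes of small height.

Several limitations remain. Theorem 1 is tight only up to logarithms, and we prove the factor $\sqrt{\log(1/\delta)}$ only for proper learners. For infinite classes of Littlestone dimension $d$, the optimal exponent may exceed $3/2$. We make no claim of computational efficiency for private ICL. Finally, our lower bounds use the fact that hypotheses are published, so they do not cover models in which each user sees only a predicted label.

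## Appendix A: Related Works

**Private Online Learning.** The closest work is Asi et al. (2023a), whose bounds are stated in (1). Golowich & Livni (2021) proved that every Littlestone class is privately online learnable, and Lyu (2025) made the dependence on the dimension polynomial. Cohen et al. (2024) and Sanyal (2026) prove lower bounds that grow with the horizon. The strong lower bounds of Asi et al. (2023b) require an adaptive adversary. Those of Asi et al. (2024) concern regret and algorithms that switch rarely.

**Fingerprinting.** The tracing method comes from Bun et al. (2014) and Dwork et al. (2015), and Cai et al. (2021) apply it to Gaussian models. Our proof of Theorem 2 uses the Beta prior that Steinke & Ullman (2017) used for top-$k$ selection, and the group privacy device of Steinke & Ullman (2016). Jain et al. (2023) embed many selection problems in one stream to obtain lower bounds for continual release. The semigroup solution of Stein's equation is classical (Barbour, 1990). Our contributions are the realizable nested construction and the tracing of arbitrary hypotheses.

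**Private Solution Sets.** Kaplan et al. (2025) privately approximate the span of a batch of vectors, and Moran & Yan (2026) give a span-selection lemma with nearly linear loss. We do not claim batch selection as new. Theorem 3 additionally needs the local guarantee (8), which lets the losses of all blocks telescope. The dyadic schedule is that of Dwork et al. (2010).

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Let $j<j'$. Since $u_{j'}$ is supported on $\mathcal S_{j'}$ and has norm at most one, $|\langle u_j,u_{j'}\rangle|$ is at most the norm of the restriction of $u_j$ to $\mathcal S_{j'}$. Given $(u_j,b_1,\dots,b_j)$, each element of $\mathcal S_j$ lies in $\mathcal S_{j'}$ with probability $2^{j-j'}$. Jensen's inequality gives $\mathbb E|\langle u_j,u_{j'}\rangle|\le2^{(j-j')/2}$. Therefore

$$
\mathbb E\Big\|\sum_ju_j\Big\|^2\le k\Big(1+\frac2{\sqrt2-1}\Big)\le6k.\qquad\blacksquare
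$$

### B.2 Proof of Theorem 1

We take $d$ sufficiently large throughout.

**The stream.** Put $\ell=\log(d^2/\varepsilon)$ and $\sigma^2=16\ell/d$. Let

$$
m=\Big\lfloor\frac{\sqrt d}{120\,\varepsilon\ell}\Big\rfloor\ \text{ in case (a)},\qquad
m=\Big\lfloor\frac{d}{256\,\varepsilon\ell}\Big\rfloor\ \text{ in case (b)}.
$$

Since $\varepsilon\ell\le2\log d+1$, we have $m\ge1$. The stream has $k$ stages of $m$ rounds, for a total of $\tau=km\le T$ rounds. Any remaining rounds carry the all-ones vector with label $+1$, and we ignore them.

Draw the following independently: the string $b$, a vector $\mu\sim\mathcal N(0,\sigma^2I_N)$, vectors $\xi_t\sim\mathcal N(0,I_N)$, and uniform signs $y_t$. Put $g_t=\mu+\xi_t$. In a round $t$ of stage $j$, the label is $y_t$ and the instance is $x^{(j)}(y_t,g_t)$, where

$$
x^{(j)}(y,g)_w=\begin{cases}y\,\mathrm{sign}(g_w)&w\in\mathcal S_j,\\ 1&w\notin\mathcal S_j.\end{cases}
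$$

**Realizability.** A standard Gaussian exceeds $s\ge2$ with probability at least $e^{-s^2}$. Hence each expert has $\mu_w\ge2\sqrt\ell$ with probability at least $e^{-d/4}$. Since $|\mathcal S_k|\ge2^{d/2}$, such an expert exists in $\mathcal S_k$ except with probability $\exp(-2^{d/2}e^{-d/4})$. The first such expert errs in some round with probability at most $\tau e^{-2\ell}\le e^{-\ell}$. So the stream is realizable with probability at least $7/8$.

**Accuracy as a smooth function.** For a round $t$ of stage $j$ and $\nu\in\mathbb R^N$, define

$$
\phi_t(g)=\tfrac12\big[f_t(x^{(j)}(1,g))-f_t(x^{(j)}(-1,g))\big],\qquad
A_t(\nu)=\mathbb E_{\xi\sim\mathcal N(0,I)}\,\phi_t(\nu+\xi).
$$

Let $F_j$ be the average of $A_t$ over stage $j$, and let $F=\sum_jF_j$. These random functions are determined by $b$ and the published hypotheses.

The pair $(y_t,\xi_t)$ is independent of $(f_t,\mu,b)$. Thus round $t$ is a mistake with probability $(1-\mathbb EA_t(\mu))/2$. It suffices to prove

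$$
\mathbb EF(\mu)\le k/2. \tag{4}
$$

Indeed, (4) gives at least $\tau/4$ expected mistakes. Unrealizable streams contribute at most $\tau/8$, so $M\ge\tau/8$, as required.

The function $\phi_t$ is bounded by one, is odd almost everywhere, and depends only on the coordinates in $\mathcal S_j$. Hence each $F_j$ is odd and has mean zero under $\mathcal N(0,\sigma^2I)$. Moreover,

$$
\nabla A_t(\nu)=\mathbb E_\xi[\phi_t(\nu+\xi)\,\xi],\qquad
\nabla^2A_t(\nu)=\mathbb E_\xi[\phi_t(\nu+\xi)(\xi\xi^\top-I)].
$$

Test these against a unit vector and a symmetric matrix of unit Frobenius norm. Cauchy–Schwarz gives $\|\nabla A_t\|\le1$ and $\|\nabla^2A_t\|_{\mathrm F}\le\sqrt2$ everywhere.

**Case (a), Step 1: a tracing direction.** With $\nu'\sim\mathcal N(0,\sigma^2I)$, define

$$
v_j(\nu)=\int_0^1\mathbb E_{\nu'}(\nabla F_j)\big(\rho\nu+\sqrt{1-\rho^2}\,\nu'\big)\,d\rho,\qquad v=\sum_jv_j .
$$

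Then $\|v\|\le k$ and $\|\nabla v\|_{\mathrm F}\le k$ everywhere. The vector $v_j(\mu)$ has norm at most one and is supported on $\mathcal S_j$. It is determined by $\mu$, the bits $b_1,\dots,b_j$, and the hypotheses of stage $j$, which are jointly independent of the later bits. Proposition 1 therefore gives $\mathbb E\|v(\mu)\|\le\sqrt{6k}$.

Let $P_sF(\nu)=\mathbb E_{\nu'}F(e^{-s}\nu+\sqrt{1-e^{-2s}}\,\nu')$ be the Ornstein–Uhlenbeck semigroup. Its generator is $\sigma^2\Delta-\langle\nu,\nabla\rangle$, and $v=\int_0^\infty\nabla P_sF\,ds$. Since $F$ has mean zero, integrating $\partial_sP_sF$ over $(0,\infty)$ gives

$$
F(\nu)=\langle\nu,v(\nu)\rangle-\sigma^2\operatorname{div}v(\nu). \tag{5}
$$

**Step 2: accuracy forces correlation.** Put

$$
Z_t=\langle g_t-\mu,v(\mu)\rangle,\qquad \kappa=\tau+\sigma^{-2},\qquad \hat\mu=\kappa^{-1}\sum_tg_t .
$$

We have $\sum_t(g_t-\mu)=\sigma^{-2}\mu-\kappa(\mu-\hat\mu)$. Together with (5), this yields

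$$
\sum_tZ_t=\sigma^{-2}F(\mu)-R,\qquad R:=\kappa\langle\mu-\hat\mu,v(\mu)\rangle-\operatorname{div}v(\mu). \tag{6}
$$

Condition on $b$, all pairs $(g_t,y_t)$, and the learner's coins. This fixes the function $v$, and $\mu$ has conditional law $\mathcal N(\hat\mu,I/\kappa)$. Gaussian integration by parts, applied once and twice, gives

$$
\mathbb ER=0,\qquad
\mathbb ER^2=\kappa\,\mathbb E\|v(\mu)\|^2+\mathbb E\operatorname{tr}\big[(\nabla v(\mu))^2\big]\le(\kappa+1)k^2\le2\tau k^2 .
$$

The last step uses $\sigma^{-2}+1\le k\le\tau$.

**Step 3: privacy limits correlation.** Since $\tau\le d^{3/2}/\varepsilon$, we may enlarge $\delta$ to $\tau^{-2}$. Fix $t$. Rerun the learner with $\xi_t$ replaced by an independent copy, and let $v'$ be the resulting vector field. Put $Z_t'=\langle\xi_t,v'(\mu)\rangle$.

Given $v'(\mu)$, the variable $Z_t'$ has law $\mathcal N(0,\|v'(\mu)\|^2)$. Also, $v'(\mu)$ has the same law as $v(\mu)$. Once everything but the learner's coins is fixed, $Z_t$ and $Z_t'$ are the same function of the outputs on two neighboring streams. Their laws therefore satisfy the privacy inequality in both directions.

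Let $\lambda=\sqrt{2\log(2\tau^2)}$ and $B=k\lambda$. Let $\tilde Z_t$ be $Z_t$ clipped to $[-B,B]$. By the symmetry of $Z_t'$,

$$
\mathbb E\tilde Z_t=\int_0^B\big(\Pr[Z_t>s]-\Pr[Z_t<-s]\big)ds
\le\frac{e^\varepsilon-e^{-\varepsilon}}{\sqrt{2\pi}}\,\mathbb E\|v(\mu)\|+2\delta B
\le\varepsilon\sqrt{6k}+2\delta B .
$$

Next, $\Pr[|Z_t'|>B]\le\delta$, so $\Pr[|Z_t|>B]\le4\delta$. Hence some $Z_t$ is clipped with probability at most $4/\tau$. By (6) and Cauchy–Schwarz,

$$
\mathbb E\sum_t(Z_t-\tilde Z_t)\le\frac4\tau\big(\sigma^{-2}k+\tau B\big)+\sqrt{\frac4\tau\,\mathbb ER^2}\le4B+7k .
$$

Take expectations in (6) and combine the last two displays. This gives

$$
\frac{\mathbb EF(\mu)}k\le\sigma^2m\varepsilon\sqrt{6k}+\sigma^2(6\lambda+7)
\le\frac{16\sqrt3}{120}+\frac{400\,\ell^{3/2}}d .
$$

Since $\ell\le\sqrt d+2\log d$, the right side is below $1/2$ for large $d$. This proves (4) in case (a).

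**Case (b).** Let $Y_j$ be the list of hypotheses of stage $j$. Define the mutual informations $I_j=I(\mu_{\mathcal S_j};Y_{\le j}\mid b)$, with $I_0=0$.

The restrictions of $\mu$ to the two halves of $\mathcal S_{j-1}$ are independent. Their mutual informations with $Y_{<j}$ therefore sum to at most $I_{j-1}$. The fresh bit $b_j$ selects one half uniformly, so $I(\mu_{\mathcal S_j};Y_{<j}\mid b)\le I_{j-1}/2$. By the chain rule,

$$
I(\mu;Y_{\le k}\mid b)\ge\sum_jI(\mu_{\mathcal S_j};Y_j\mid Y_{<j},b)\ge\sum_j\big(I_j-\tfrac12I_{j-1}\big)\ge\tfrac12\sum_jI_j .
$$

By pure privacy, the law of $Y_{\le k}$ on any stream is at most $e^{\varepsilon\tau}$ times its law on a fixed stream. The left side is thus at most $\varepsilon\tau$.

A 1-Lipschitz function of a $\mathcal N(0,\sigma^2I)$ vector is $\sigma$-subgaussian. If a centered $\sigma$-subgaussian function is selected using $I$ nats of information about its argument, its expected value is at most $\sqrt{2\sigma^2I}$ (Xu & Raginsky, 2017, Lemma 1). Apply this to $F_j$ given $b$, and then use Jensen and Cauchy–Schwarz:

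$$
\mathbb EF(\mu)\le\sum_j\sqrt{2\sigma^2I_j}\le\sqrt{4\sigma^2k\varepsilon\tau}=2k\sqrt{\sigma^2\varepsilon m}\le k/2 .
$$

This is (4). $\blacksquare$

### B.3 Proof of Theorem 2

Set

$$
\Lambda=\min\Big\{\log\frac\varepsilon\delta,\frac k{400}\Big\},\quad
s=\Big\lfloor\frac{\sqrt{k/\Lambda}}{20}\Big\rfloor,\quad
a=\Big\lfloor\frac d{4\log(1+s)}\Big\rfloor,\quad
n=sa,\quad
m=\Big\lfloor\frac{n\Lambda}{4\varepsilon k}\Big\rfloor .
$$

For large $d$ we have $\Lambda\ge12\log d$ and $s,a,m\ge1$. Also $\Lambda=\Theta(L)$ and $\delta/\varepsilon\le e^{-\Lambda}$. The number $\tau=km$ is at most $d^2/\varepsilon$ and has the order of the claimed bound. We show that $M\ge\tau/8$.

**The stream.** For each expert, independently draw $p_w\sim\mathrm{Beta}(a,a)$. Given $p$, draw a pool $z_1,\dots,z_n\in\{0,1\}^N$ with independent entries $z_{i,w}\sim\mathrm{Bernoulli}(p_w)$. Let $\bar z$ be the average of the pool. Draw $b$ independently.

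There are again $k$ stages of $m$ rounds, padded as before. Round $t$ draws an independent uniform index $i_t\in[n]$ and has label $+1$. In stage $j$, expert $w$ predicts $-1$ exactly when $w\notin\mathcal S_j$ or $z_{i_t,w}=1$.

An expert has $\bar z_w=0$ with probability

$$
\prod_{i=0}^{a-1}\frac{a+i}{a+n+i}\ge(1+s)^{-a}\ge e^{-d/4}.
$$

As before, the stream is realizable with probability at least $7/8$. Suppose for contradiction that $M<\tau/8$. Then the expected number of mistakes is at most $\tau/4$.

**Accuracy forces correlation.** Let $w_t$ be the expert published in round $t$, and let $e_w$ denote a standard basis vector. Define

$$
u_j=\frac1m\sum_{t\text{ in stage }j}\mathbf 1[w_t\in\mathcal S_j]\,e_{w_t},\qquad u=\sum_ju_j,\qquad Z_i=\langle u,p-z_i\rangle .
$$

Then $|Z_i|\le k$, and Proposition 1 gives $\mathbb E\|u\|\le\sqrt{6k}$. Given the pool, $u$ is independent of $p$, and $p_w$ has mean $(a+n\bar z_w)/(2a+n)$. Therefore

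$$
\mathbb E\sum_iZ_i=\frac{na}{n+2a}\;\mathbb E\sum_wu_w(1-2\bar z_w).
$$

Given the pool, $b$ and the past, a round $t$ of stage $j$ is a mistake with probability $\pi_t$, where $\pi_t=\bar z_{w_t}$ if $w_t\in\mathcal S_j$ and $\pi_t=1$ otherwise. In both cases $\mathbf 1[w_t\in\mathcal S_j](1-2\bar z_{w_t})\ge1-2\pi_t$. Since $n\ge a$, we get

$$
\mathbb E\sum_iZ_i\ge\frac a3\cdot\frac{\tau-\tau/2}m=\frac{ak}6. \tag{7}
$$

**Privacy limits correlation.** Fix $i$. The number of rounds with $i_t=i$ is binomial with mean at most $\Lambda/(4\varepsilon)$. By Chernoff's bound, it exceeds $\Lambda/(2\varepsilon)$ with probability at most $e^{-\Lambda/12}\le1/d$.

Replace $z_i$ by an independent copy given $p$, and let $u'$ be the resulting vector. Hoeffding's inequality gives

$$
\Pr\big[\langle u',p-z_i\rangle>\sqrt\Lambda\,\|u'\|\big]\le e^{-2\Lambda}.
$$

For streams that differ in at most $\Lambda/(2\varepsilon)$ rounds, iterating Definition 1 gives $\Pr[E]\le e^{\Lambda/2}(\Pr'[E]+\delta/\varepsilon)$. Hence

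$$
\Pr\big[Z_i>\sqrt\Lambda\,\|u\|\big]\le e^{\Lambda/2}(e^{-2\Lambda}+e^{-\Lambda})+\frac1d\le\frac3d .
$$

It follows that $\mathbb EZ_i\le\sqrt{6k\Lambda}+3k/d\le3\sqrt{k\Lambda}$. Summing over $i$ gives

$$
\mathbb E\sum_iZ_i\le3sa\sqrt{k\Lambda}\le\frac{3ak}{20}<\frac{ak}6,
$$

which contradicts (7). $\blacksquare$

### B.4 Proof of Theorem 3

**Privacy.** Consider one call to Refine, and add a task $\mathcal G$ to its block. The weight (3) of each old candidate is multiplied by a number in $[1,e^\eta]$.

For a new candidate $\mathcal K'$, let $\mathcal P$ be the intersection of $\mathcal K$ with all old tasks that contain $\mathcal K'$. Then $\mathcal P$ is an old candidate, and $\mathcal K'=\mathcal P\cap\mathcal G\subsetneq\mathcal P$. So the map $\mathcal K'\mapsto\mathcal P$ is injective, and $r(\mathcal K')\ge r(\mathcal P)+1$. The same old tasks contain $\mathcal K'$ and $\mathcal P$. Thus the new candidates have total weight at most $e^\eta/q$ times the old total weight.

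The total weight consequently grows by a factor in $[1,e^\eta(1+1/q)]$. It follows that the two output laws satisfy the privacy inequality, in both directions, with parameters $(\eta,e^\eta/q)$.

Replacing a task is a removal followed by an addition. Its parameters are $(2\eta,(1+e^\eta)e^\eta/q)$, which are at most $(\varepsilon/J,\delta/J)$. Each task enters $J$ calls, so adaptive composition proves privacy.

**A local guarantee.** Fix a realizable stream. Every published set is an intersection of its tasks, so the claims about nesting and common solutions hold. Put $\Gamma=\eta^{-1}\log(2q(T+1)^4)$.

Consider a call $\mathcal K'=\mathrm{Refine}(\mathcal K,I)$, conditioned on its input. We claim that, except with probability $(T+1)^{-2}$,

$$
n_I(\mathcal K'')-n_I(\mathcal K')\le\Gamma\,\big(r(\mathcal K'')-r(\mathcal K)\big) \tag{8}
$$

for every $\mathcal K''\subseteq\mathcal K'$ that is an intersection of tasks from the whole stream.

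To prove this, fix a pair $(\mathcal K',\mathcal K'')$ violating (8), and let $h=r(\mathcal K'')-r(\mathcal K)$. If $h=0$ then all three sets coincide, so $h\ge1$.

Let $\mathcal K^\circ$ be the intersection of $\mathcal K$ with the tasks of $I$ that contain $\mathcal K''$. It is a candidate with $r(\mathcal K^\circ)\le r(\mathcal K'')$ and $n_I(\mathcal K^\circ)\ge n_I(\mathcal K'')$. Comparing the weights of $\mathcal K'$ and $\mathcal K^\circ$ shows that $\mathcal K'$ is returned with probability at most $q^he^{-\eta\Gamma h}$.

Each of $\mathcal K'$ and $\mathcal K''$ is the intersection of $\mathcal K$ with at most $h$ tasks, because every task that shrinks the set raises its rank. So there are at most $(T+1)^{2h}$ pairs for a given $h$. The failure probability is at most

$$
\sum_{h\ge1}\big(2(T+1)^2\big)^{-h}\le(T+1)^{-2},
$$

which proves the claim. There are fewer than $2T$ calls, so failures add at most $2$ to the expected count. Assume from now on that (8) holds in every call.

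**Counting.** Let $\mathcal K^I$ be the output of the call on block $I$. Take a round $t$ whose published set is not contained in $\mathcal G_t$, and follow the dyadic blocks containing $t$ from shortest to longest. There are three cases.

1. *$\mathcal K^{\{t\}}\subseteq\mathcal G_t$.* The set shrinks strictly after round $t$. This happens at most $H$ times.

2. *$\mathcal K^{[T]}\not\subseteq\mathcal G_t$.* Apply (8) to the block $[T]$ with $\mathcal K''=\bigcap_i\mathcal G_i$. There are at most $\Gamma H$ such rounds.

3. *Some block $I\ni t$ with parent $P$ has $\mathcal K^I\not\subseteq\mathcal G_t$ and $\mathcal K^P\subseteq\mathcal G_t$.* Apply (8) to $I$ with $\mathcal K''=\mathcal K^P$. The number of such rounds in $I$ is at most $\Gamma$ times the increase in rank from the start of $P$ through the call on $P$. Over the blocks $P$ of a given length, these increases sum to at most $H$. Each parent has two children, so this case contributes at most $2\Gamma H(J-1)$ rounds.

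The expected total is at most

$$
H+2\Gamma HJ+2=O\Big(\frac{H\log^2(2T)\log(2T/\delta)}{\varepsilon}\Big)
$$

for $H\ge1$. If $H=0$, there are no such rounds. $\blacksquare$
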